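# Confidence regions for convex optimization with outlier noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an adversary alters a smooth, strongly convex function on $\mathbb R^d$ on a set with the volume of a radius-$K$ ball. In high dimension, it is known that the minimizer can then be located to within distance $\Theta(\sqrt\kappa K)$, where $\kappa$ is the condition number. We ask instead for the smallest *volume* of a region that contains the minimizer.

We first show that the condition number disappears: all minimizers consistent with the oracle together have at most twice the volume of a radius-$2K$ ball, and the radius $2K$ is optimal. Finding such a region, however, is expensive, and we determine the cost. With $N$ queries, for $N$ above a fixed polynomial, the best region has the volume of a ball of radius $\Theta(K\min\{\sqrt\kappa,\,1+\sqrt{d/\log N}\})$. For large $d$ and $\kappa$ and superpolynomial $N$ we also find the leading constant. The radius is $(1+o(1))KN^{1/d}/\sqrt{1-N^{-2/d}}$ up to $N=2^{d/2}$, and $(2+o(1))K$ from then on.

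## 1 Introduction

De, Khanna, Li and NikpeySalekde [6] introduced the following model of optimization with an unreliable zeroth order oracle. Let $\mathcal B$ be the unit ball of $\mathbb R^d$, and let $V$ be the volume of $K\mathcal B$. A function $\hat f$ is a *$K$-corruption* of $f$ if the two agree outside a set of volume at most $V$.

An algorithm may query a $K$-corruption of an unknown $f\in\mathcal F_{\alpha,\beta}$, the class of $\alpha$-strongly convex, $\beta$-smooth functions. It knows $\alpha,\beta,K$ and a bound $\|x^*\|\le R_0$ on the minimizer of $f$. Write $\kappa\stackrel{\rm def}{=}\beta/\alpha$. For $d\ge100\log(\kappa+1)$, the algorithm of [6] makes $\mathrm{poly}(d,\kappa,\log(R_0/K))$ queries and finds a point within distance $O(\sqrt\kappa K)$ of $x^*$. They also prove that this distance is optimal.

In this result the noise is measured by volume, but the error is measured by distance. The ball known to contain $x^*$ has at least $\kappa^{d/2}$ times the corrupted volume. The lower bound of [6] does not explain this loss, since it exhibits just two possible minimizers inside a thin ellipsoid. This leads to our question.

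> *If a volume $V$ of the domain is corrupted, to how small a volume can the minimizer be confined?*

### 1.1 Our results

We report the volume $|A|$ of a set through its *volume radius* $\mathrm{vrad}(A)\stackrel{\rm def}{=}(|A|/|\mathcal B|)^{1/d}$. Call $p$ *plausible* for $\hat f$ if $\hat f$ is a $K$-corruption of a convex $f:\mathbb R^d\to\mathbb R$ whose unique minimizer is $p$. Call $p$ *$(\alpha,\beta)$-plausible* if $f$ can be taken in $\mathcal F_{\alpha,\beta}$.

**Theorem 1.1.** *For every $\hat f$, the closure of the set of plausible points has volume at most $2^{d+1}V$. Conversely, for every $\epsilon>0$ there is a $C_\epsilon$ such that, in every dimension and for all $\kappa\ge C_\epsilon$, some oracle makes every point of a ball of radius $(2-\epsilon)K$ $(\alpha,\beta)$-plausible.*

So the oracle determines a region of volume radius about $2K$, however ill-conditioned $f$ is. Our main result says how close an algorithm can come to this.

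An algorithm *achieves radius $r$* if, on every instance, it outputs a set $A$ with $\mathrm{vrad}(A)\le r$ and $\Pr[x^*\in A]\ge2/3$. The set may have any shape, and is a measurable function of the query answers and the random seed. Let $r^*(N)$ be the infimum of the radii achievable with $N$ queries. Define

$$
\rho(n)\stackrel{\rm def}{=}\frac{n^{1/d}}{\sqrt{1-n^{-2/d}}}\quad\text{for }1<n\le2^{d/2},\qquad \rho(n)\stackrel{\rm def}{=}2\quad\text{for }n>2^{d/2}.
$$

**Theorem 1.2.** *Let $\kappa\ge2$ and $R_0\ge2\sqrt\kappa K$, and put $\ell\stackrel{\rm def}{=}d\ln(R_0/K)$.*

1. *There is an absolute constant $c$ such that for all $d$ and all $N\ge c\,\ell^{c}$,*
$$r^*(N)=\Theta\Big(K\cdot\min\Big\{\sqrt\kappa,\ 1+\sqrt{d/\ln N}\Big\}\Big).$$
2. *If $d\to\infty$, $\ln N/\ln\ell\to\infty$ and $\kappa/\rho(N)^2\to\infty$, then*
$$r^*(N)=(1+o(1))\,\rho(N)\,K .$$

Thus the ball found in [6] cannot be improved by more than a constant factor in volume radius with $\exp(O(d/\kappa))$ queries, although a much smaller region exists. On the other hand, our algorithm achieves radius $O(K\sqrt{d/\log d})$ in polynomial time for *every* $\kappa$. This improves on [6] as soon as $\kappa\gg d/\log d$.

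We also characterize the sets in which a minimizer can be hidden. For a bounded nonempty $S\subset\mathbb R^d$, let
$$\mathrm{cost}(S)\stackrel{\rm def}{=}\mathrm{vrad}\Big(\mathrm{conv}(S)+\frac{\mathrm{diam}(S)}{\sqrt\kappa}\,\mathcal B\Big).$$

**Theorem 1.3.** *Let $\kappa\ge2$. If $K\ge10\,\mathrm{cost}(S)$, then some oracle makes every point of $S$ $(\alpha,\beta)$-plausible. If $K<\mathrm{cost}(S)/64$, then no oracle does.*

The lower bound of [6] corresponds to a set $S$ with two points.

### 1.2 Our techniques

If $p\ne q$ are both plausible, then the two functions witnessing this slope in opposite directions at the midpoint of $p$ and $q$. One of them must therefore be corrupted there. Averaging over pairs gives the bound $2^{d+1}V$.

Our algorithm is a cutting plane method. It cannot cut through the centroid, which may be corrupted. Instead it cuts through a random point among those at which every cut removes roughly a $1/n$ fraction of the current body. A symmetrization argument shows that these points fill a $t^d$ fraction of the body, where $t=\sqrt{1-n^{-2/d}}$. Roughly $n$ cuts are made at each scale, so we can continue down to volume about $nV/t^d=\rho(n)^dV$.

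The lower bound shows that both losses, $n$ and $t^{-d}$, are necessary. We build an oracle from the convex hull of about $n$ random points of $\mathcal B$, in such a way that each answer depends on only $d+1$ of them. The hull has volume radius at most about $t$, and a typical one of the points can be made the minimizer by changing about $1/n$ of that volume. A point that has not influenced any answer could be anywhere in $\mathcal B$.

Section 3 studies plausible points, Section 4 gives the lower bound, and Section 5 gives the algorithm. Further related work and the deferred proofs are in the appendices.

## 2 Preliminaries

For $n>1$ let $t(n)\stackrel{\rm def}{=}\min\{\sqrt{1-n^{-2/d}},\,1/\sqrt2\}$. With $t=t(n)$,
$$
\rho(n)=\frac1{t\sqrt{1-t^2}},\qquad\text{and}\qquad(1-t^2)^{d/2}=\frac1n\ \text{ when } n\le2^{d/2}.\tag{1}
$$
Throughout, $\theta$ is a uniformly random unit vector. We use the following standard facts.

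**Fact 2.1.** *If $f\in\mathcal F_{\alpha,\beta}$, then $\nabla f(x)^\top(x-x^*)$ is at least $\alpha\|x-x^*\|^2$ and at least $\|\nabla f(x)\|^2/\beta$. Hence it is at least $\kappa^{-1/2}\|\nabla f(x)\|\,\|x-x^*\|$.*

**Fact 2.2** (Moreau envelope). *Let $u:\mathbb R^d\to\mathbb R$ be $a$-strongly convex, and let*
$$\mathrm{env}_b(u)(x)\stackrel{\rm def}{=}\min_y\Big\{u(y)+\tfrac b2\|x-y\|^2\Big\}.$$
*This function is $b$-smooth, $(1/a+1/b)^{-1}$-strongly convex, and has the same minimizer as $u$. The optimal $y=y(x)$ satisfies $b(x-y)\in\partial u(y)$. If a convex $v$ agrees with $u$ near $y(x)$, then $\mathrm{env}_b(v)(x)=\mathrm{env}_b(u)(x)$.*

The last assertion holds because local minimizers of convex functions are global.

**Fact 2.3** (Urysohn's inequality; see [18]). *For a compact convex $Q$ and $w\ge0$, we have $\mathrm{vrad}(Q+w\mathcal B)\le w+\mathbb E\max_{q\in Q}\theta^\top q$.*

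**Fact 2.4.** *If $x$ is uniform in $\mathcal B$ or on its boundary, then $\Pr[x_1\ge s]\le(1-s^2)^{d/2}$ for $0\le s\le1/\sqrt2$. For any $p_1,\dots,p_M\in\mathcal B$, we have $\mathbb E\max_i\theta^\top p_i\le\sqrt{2\ln M/d}$.*

**Fact 2.5** (Relative Vapnik–Chervonenkis bound [19]). *Draw $m$ independent points from a distribution $\mu$ on $\mathbb R^d$. There is a $\Delta=O(d\ln(2m)+\ln(1/\zeta))$ such that, with probability at least $1-\zeta$, the number $m_H$ of points in every closed halfspace $H$ satisfies*
$$m_H\le2m\mu(H)+\Delta\qquad\text{and}\qquad m\mu(H)\le2m_H+\Delta .$$

## 3 The set of plausible minimizers

### 3.1 Bounding its volume

Given a vector field $F$ and $\gamma\ge0$, define the *shadow* of a point $p$ by
$$
\Sigma_p\stackrel{\rm def}{=}\big\{x:\ F(x)=0\ \text{ or }\ F(x)^\top(x-p)<\gamma\|F(x)\|\,\|x-p\|\big\}.
$$
If $F$ is the gradient of the oracle, the shadow is the set that must be corrupted for $p$ to be the minimizer.

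**Lemma 3.1.** *Let $P$ be the set of plausible points of $\hat f$ and $\gamma=0$, or let $P$ be the set of $(\alpha,\beta)$-plausible points and $\gamma=\kappa^{-1/2}$. There is a measurable $F:\mathbb R^d\to\mathbb R^d$ such that $|\Sigma_p|\le V$ for all $p\in\overline P$, and $|\Sigma_p|\le(d+1)V$ for all $p\in\mathrm{conv}(\overline P)$.*

*Proof of the upper bound in Theorem 1.1.* Apply Lemma 3.1 with $\gamma=0$. Let $T\subseteq\overline P$ be a compact set of positive volume. Draw $p,q$ independently and uniformly from $T$, and let $x=(p+q)/2$.

If $x\notin\Sigma_p\cup\Sigma_q$, then $F(x)\ne0$ and $F(x)^\top(p-q)=0$. This has probability zero, because the pair $(x,p-q)$ has a density. Given $p$, the point $x$ is uniform on a set of volume $2^{-d}|T|$, and the same is true given $q$. Therefore
$$1\le\Pr[x\in\Sigma_p]+\Pr[x\in\Sigma_q]\le2\cdot2^dV/|T|.\qquad\square$$

### 3.2 Hiding many minimizers at once

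A *hull oracle* is a family of functions, indexed by compact convex sets $Q$, of the form
$$\hat f_Q(x)=\min_{q\in Q}\Phi(x,q),$$
where $\Phi$ is continuous in $q$ and does not depend on $Q$. We give two constructions. The first has the right dependence on $\kappa$.

**Lemma 3.2.** *Let $\kappa\ge2$ and $D>0$. There is a hull oracle with the following property. For every $Q\subseteq D\mathcal B$ and $p\in Q$, some $f_p\in\mathcal F_{\alpha,\beta}$ has minimizer $p$ and agrees with $\hat f_Q$ outside $Q+(10D/\sqrt\kappa)\mathcal B$.*

The second needs a larger condition number, but changes only the part of $Q$ that faces $p$.

**Lemma 3.3.** *For every $\eta\in(0,1/10]$ there are $\alpha',\beta'$, depending only on $\eta$, such that the following holds for every $t\in(0,1]$. There is a hull oracle such that for every $Q\subseteq\mathcal B$ there are a map $x\mapsto y(x)$ and functions $f_p\in\mathcal F_{\alpha',\beta'}$, $p\in Q$, with these properties.*

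1. *The minimizer of $f_p$ is $p$.*
2. *If $f_p(x)\neq\hat f_Q(x)$, then $y=y(x)$ satisfies*
$$\|x-y\|\le\eta,\qquad \mathrm{dist}(y,Q)\le\eta,\qquad y^\top p\ge\|y\|\big(\min\{\|y\|,t\}-\eta\big).\tag{2}$$

*Proof of the lower bound in Theorem 1.1.* Take $Q=\mathcal B$ and $t=1$ in Lemma 3.3. Under (2) we have $\|y\|\le1+\eta$, and so $y^\top p\ge\|y\|^2-2\eta\|y\|$. Thus
$$\|y-p/2\|^2\le\tfrac14+2\eta(1+\eta)\le(\tfrac12+2\eta)^2 .$$
Hence, for every $p\in\mathcal B$, the function $f_p$ agrees with $\hat f_{\mathcal B}$ outside a ball of radius $\frac12+3\eta$. Rescale the domain to make this radius $K$. If $\kappa\ge\beta'/\alpha'$, multiplying all the functions by one constant places them in $\mathcal F_{\alpha,\beta}$. Finally take $\eta$ small. $\square$

Lemmas 3.1 and 3.2 also give Theorem 1.3. As a consequence, we obtain the list size needed to approximate $x^*$ to within distance $K$.

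**Corollary 3.4.** *Let $\kappa\ge2$ and $\nu\stackrel{\rm def}{=}\lfloor d^2/4\rfloor/(2d)$, which is $d/8$ for even $d$. The $(\alpha,\beta)$-plausible points of any oracle can be covered by $129^d\kappa^\nu$ balls of radius $K$. Some oracle requires at least $16^{-d}\kappa^\nu$ such balls.*

## 4 A lower bound for algorithms with few queries

**Theorem 4.1.** *Let $\kappa\ge2$, $R_0\ge\sqrt\kappa K$ and $N\ge1$. Put $M\stackrel{\rm def}{=}8dN$ and $n\stackrel{\rm def}{=}dM$.*

1. *We have*
$$r^*(N)\ge\frac{4^{-1/d}K}{\min\{1,\sqrt{2\ln M/d}\}+10/\sqrt\kappa}.$$
2. *For every $\epsilon>0$ there is a $C_\epsilon$ such that, if $d\ge C_\epsilon$ and $\kappa\ge C_\epsilon\rho(n)^2$, then $r^*(N)\ge(1-\epsilon)\rho(n)K$.*

Both parts use the same random instance. Draw $p_1,\dots,p_M$ independently and uniformly from $\mathcal B$, let $Q$ be their convex hull, and draw $I\in\{1,\dots,M\}$ uniformly.

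**Lemma 4.2.** *Fix a hull oracle, numbers $\alpha',\beta'$ with $\beta'/\alpha'\le\kappa$, and $k\ge K/R_0$. Suppose that with probability at least $4/5$, $\hat f_Q$ is a $k$-corruption of a function in $\mathcal F_{\alpha',\beta'}$ with minimizer $p_I$. Then $r^*(N)\ge4^{-1/d}K/k$.*

*Proof.* After rescaling the domain and the values, we may assume that $K=k$, $R_0\ge1$ and $\mathcal F_{\alpha',\beta'}\subseteq\mathcal F_{\alpha,\beta}$. Consider an algorithm that achieves radius $r$ with $N$ queries. We may assume it respects both limits on every oracle, by making it output $\emptyset$ whenever it would exceed one. Its output $A$ on $\hat f_Q$ satisfies
$$\Pr[p_I\in A]\ge\tfrac45\cdot\tfrac23>\tfrac12 .$$

Fix the points and the seed. For each query $x$, choose a minimizer of $\Phi(x,\cdot)$ over $Q$. By Carathéodory's theorem it lies in the hull of at most $d+1$ of the points, whose indices we mark. In total at most $(d+1)N\le M/4$ indices are marked.

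Let $A_i$ be the output, with the same seed, when $Q$ is replaced by $\mathrm{conv}\{p_j:j\ne i\}$. If $i$ is unmarked, then by induction the two runs make the same queries and receive the same answers, so $A=A_i$. Moreover, $A_i$ is independent of $p_i$. Therefore
$$\tfrac12<\Pr[p_I\in A]\le\tfrac14+\Pr[p_I\in A_I]\le\tfrac14+r^d.\qquad\square$$

## 5 An algorithm matching the lower bound

For a convex body $A$, the *depth* of a point $y$ is the minimum of $|A\cap H|/|A|$ over closed halfspaces $H\ni y$. The points of depth at least $\xi$ form the *floating body* $A_{[\xi]}$. The next lemma shows that there is enough room in it to avoid the outliers.

**Lemma 5.1.** *Let $1<n\le2^{d/2}$, $t=t(n)$ and $\xi=1/(20dn)$. Then $|A_{[\xi]}|\ge t^d|A|$ for every convex body $A$.*

**Algorithm** FLOATINGCUT$(n,\delta)$

1. Set $\xi\leftarrow1/(20dn)$, $\ \tau\leftarrow K/(\kappa\sqrt d)$, $\ W\leftarrow(d+2)V/(\delta\,\xi\,t(n)^d)$ and $A\leftarrow R_0\mathcal B$.
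2. If $|A|\le W$, return $A$.
3. Draw $y$ uniformly from $A_{[\xi]}$.
4. Set $g_i\leftarrow(\hat f(y+\tau e_i)-\hat f(y))/\tau$ for $i=1,\dots,d$. If $g=0$, set $g\leftarrow e_1$.
5. Set $A\leftarrow A\cap\{x:g^\top(x-y)\le0\}$ and go to Line 2.

**Theorem 5.2.** *Let $1<n\le2^{d/2}$, $\delta\in(0,1)$ and $R_0\ge2K$. The algorithm FLOATINGCUT makes $O(d^3n\log(R_0/K))$ queries. It returns a convex body $A$ that contains $x^*$ with probability at least $1-\delta$ and satisfies*
$$\mathrm{vrad}(A)\le\big(20d(d+2)/\delta\big)^{1/d}\rho(n)K .$$

Neither bound depends on $\kappa$. The algorithm can also be made efficient.

**Claim 5.3.** *A variant of FLOATINGCUT uses $\mathrm{poly}(d,n,\log(R_0/K),\log(1/\delta))$ arithmetic operations. With probability $1-2\delta$ it meets all the guarantees of Theorem 5.2, up to constant factors in the volume and the number of queries.*

We can now prove our main result.

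*Proof of Theorem 1.2.* For Part 1, the lower bound is Part 1 of Theorem 4.1, since $\ln(8dN)=O(\ln N)$. Theorem 5.2 with $n=\min\{\sqrt N,2^{d/2}\}$ and $\delta=1/3$ gives radius $O(K(1+\sqrt{d/\ln N}))$. This suffices if $\kappa>d$ or if $d$ is below an absolute constant. Otherwise $\kappa\le d$ and $d\ge100\log(\kappa+1)$, so the algorithm of [6] gives a ball of radius $O(\sqrt\kappa K)$ within the query budget.

For Part 2, put $z=2\ln n/d$. For $z\le\ln2$ we have $\rho^2=e^z/(1-e^{-z})$, and hence
$$\frac{\mathrm d\ln\rho^2}{\mathrm d\ln z}=z-\frac z{e^z-1}\in[-1,0].$$
For larger $z$ the function $\rho$ is constant. It follows that $\rho(n)/\rho(N)\to1$ whenever $\ln n/\ln N\to1$. Now apply Part 2 of Theorem 4.1, where $n=8d^2N$, and Theorem 5.2 with $\delta=1/3$ and $n=\Theta(N/(d^2\ell))$, capped at $2^{d/2}$. $\square$

## A Other related work

Beyond [6], our question is related to work on set-valued answers in optimization and statistics. This includes confidence intervals for the minimizer of a univariate convex function under stochastic noise [4], the possible minimizers of a sum with an unknown summand [12], and list-decodable learning [5]. Localization with corrupted feedback is studied in [11, 15]. There the adversary's budget is spent over the rounds of interaction, whereas here it is a volume in the domain.

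The expression $\sqrt{d/\log N}$ is familiar from the lower bound of Bárány and Füredi [1] for volume computation, which also rests on the small volume of a convex hull of few points. Their bound applies to deterministic algorithms and is overcome by randomization [7]. In contrast, ours holds for randomized algorithms.

At a technical level, we borrow several ideas. The leave-one-out step in Lemma 4.2 is the sample compression argument of [13]. Implementing cutting planes by random sampling goes back to [2]. The midpoint argument is the classical comparison of a cap with a Macbeath region, and amounts to a lower bound on average depth, a quantity studied in [3]. Lemma 5.1 combines an inclusion from [9, 10] with the shadow systems of [17], and the symmetrization inequality in its proof is a continuous analog of one due to Paouris and Pivovarov [16].

## B Missing proofs from Section 3

**Proof of Lemma 3.1.** Choose a countable dense subset $P_0\subseteq P$. For $p\in P_0$, let $f_p$ be a function witnessing its plausibility. Let $G_p$ be a measurable set on which $f_p=\hat f$ and whose complement has volume at most $V$.

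Convex functions are differentiable almost everywhere. Also, the gradient of the locally Lipschitz function $f_p-f_q$ vanishes almost everywhere on its zero set. After deleting countably many null sets, we may therefore assume that $p\notin G_p$, that $f_p$ is differentiable on $G_p$, and that $\nabla f_p=\nabla f_q$ on $G_p\cap G_q$. Define $F=\nabla f_p$ on each $G_p$, and $F=0$ elsewhere.

For $x\in G_p$ we have $F(x)\neq0$, since $p$ is the only minimizer of $f_p$. We also have $F(x)^\top(x-p)\ge\gamma\|F(x)\|\|x-p\|$, by convexity when $\gamma=0$ and by Fact 2.1 otherwise. So $\Sigma_p$ is disjoint from $G_p$, and $|\Sigma_p|\le V$.

If $p_j\to p$, then every point of $\Sigma_p$ lies in all but finitely many $\Sigma_{p_j}$. Fatou's lemma extends the bound to $\overline P$.

Finally, for each $x$ the set $\{p:x\notin\Sigma_p\}$ is convex. Hence $p\in\mathrm{conv}\{p_0,\dots,p_d\}$ implies $\Sigma_p\subseteq\bigcup_i\Sigma_{p_i}$, and Carathéodory's theorem gives the second bound. $\square$

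**Proof of Lemma 3.2.** Define $a$ by $1/a+1/\beta=1/\alpha$. Let $\lambda\stackrel{\rm def}{=}\sqrt{a/\beta}=(\kappa-1)^{-1/2}\le1$ and $\mu\stackrel{\rm def}{=}aD(1+1/\lambda)$. Set
$$
u(y)\stackrel{\rm def}{=}\frac a2\|y\|^2+\mu\,\mathrm{dist}(y,Q),\qquad u_p(y)\stackrel{\rm def}{=}\max\Big\{u(y),\ \frac a2\|y-p\|^2+\frac a2D^2\Big\}.
$$
Both functions are $a$-strongly convex. Since $u(p)\le aD^2/2$, the minimizer of $u_p$ is $p$.

Let $\hat f_Q=\mathrm{env}_\beta(u)$ and $f_p=\mathrm{env}_\beta(u_p)$. By Fact 2.2, $f_p$ lies in $\mathcal F_{\alpha,\beta}$ and has minimizer $p$. Writing $\mathrm{dist}(y,Q)=\min_{q\in Q}\|y-q\|$ and exchanging the two minima shows that $\hat f_Q$ is a hull oracle.

Suppose $u_p(y)\neq u(y)$, and let $s=\mathrm{dist}(y,Q)$. Since $\|y\|\le D+s$,
$$\mu s<a\Big(\tfrac12\|p\|^2+\tfrac12D^2-p^\top y\Big)\le aD(2D+s),$$
which gives $s<2\lambda D$.

Now suppose $f_p(x)\ne\hat f_Q(x)$. By Fact 2.2, the point $y=y(x)$ for $u$ has $\mathrm{dist}(y,Q)\le2\lambda D$, and
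$$
\|x-y\|\le\frac{a\|y\|+\mu}\beta\le\lambda D(1+2\lambda+2\lambda^2)\le5\lambda D .
$$
Hence $\mathrm{dist}(x,Q)\le7\lambda D\le10D/\sqrt\kappa$, where we used $\kappa\ge2$. $\square$

**Proof of Lemma 3.3.** Let $\varphi(r)=e^{r/\eta}$ for $0\le r\le t$, and continue $\varphi$ along its tangent line for $r>t$. Put $h(y)\stackrel{\rm def}{=}\varphi(\|y\|)$ and $L\stackrel{\rm def}{=}e^{1/\eta}/\eta$. The function $h$ is convex and $L$-Lipschitz, and $1+\|y\|\le h(y)\le1+L\|y\|$.

We first pull $h$ down to zero at $p$. Define the convex function
$$h_p(y)\stackrel{\rm def}{=}\sup\{\psi(y):\ \psi\text{ affine},\ \psi\le h,\ \psi(p)\le0\}.$$
For every unit vector $v$, the function $y\mapsto v^\top(y-p)$ takes part in the supremum. So $\|y-p\|\le h_p(y)\le h(y)$, and $h_p(p)=0$.

For $y\ne0$ and $r=\min\{\|y\|,t\}$, the tangent plane of $h$ at $y$ takes the value
$$e^{r/\eta}\Big(1+\frac1\eta\Big(\frac{y^\top p}{\|y\|}-r\Big)\Big)$$
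at $p$. When this is negative, the tangent plane takes part in the supremum. Hence
$$h_p=h\quad\text{on the open set }\ \big\{y:\ y^\top p<\|y\|(\min\{\|y\|,t\}-\eta)\big\}.\tag{3}$$

We next mask the change away from $Q$. Let $\Lambda\stackrel{\rm def}{=}3L/\eta$ and
$$
u(y)\stackrel{\rm def}{=}\max\{h(y),\Lambda\,\mathrm{dist}(y,Q)\}+\tfrac14\|y\|^2,\qquad u_p(y)\stackrel{\rm def}{=}\max\{h_p(y),\Lambda\,\mathrm{dist}(y,Q)\}+\tfrac14\|y\|^2 .
$$
Both functions are $\frac12$-strongly convex. The minimizer of $u_p$ is $p$, since
$$u_p(y)-u_p(p)\ge\|y-p\|+\tfrac12p^\top(y-p)\ge\tfrac12\|y-p\| .$$
If $s=\mathrm{dist}(y,Q)>\eta$, then $h(y)\le2L+Ls\le\Lambda s$. Hence
$$u_p=u\quad\text{on the open set }\{y:\mathrm{dist}(y,Q)>\eta\}.\tag{4}$$

Finally, let $\beta'=(\Lambda+1)/\eta$ and $\alpha'=(2+1/\beta')^{-1}$. Define $\hat f_Q=\mathrm{env}_{\beta'}(u)$ and $f_p=\mathrm{env}_{\beta'}(u_p)$, and let $y(x)$ be the optimal point for $u$ in Fact 2.2. As before, $\hat f_Q$ is a hull oracle and $f_p\in\mathcal F_{\alpha',\beta'}$ has minimizer $p$.

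If $f_p(x)\neq\hat f_Q(x)$, then $y=y(x)$ lies in neither of the open sets (3) and (4). This gives the last two conditions in (2). In particular $\|y\|\le2$, so every subgradient of $u$ at $y$ has norm at most $\Lambda+1$. Thus $\|x-y\|\le(\Lambda+1)/\beta'=\eta$. $\square$

**Proof of Theorem 1.3.** Translate so that $0\in S$. Let $Q=\mathrm{conv}(\overline S)$, $D=\mathrm{diam}(S)$ and $\gamma=\kappa^{-1/2}$. We may assume $D>0$. The first assertion follows from Lemma 3.2, because $Q+10\gamma D\mathcal B\subseteq10(Q+\gamma D\mathcal B)$.

For the second, suppose all points of $S$ are $(\alpha,\beta)$-plausible, and take $F$ from Lemma 3.1. Fix $q_1,q_2\in Q$ at distance $D$. Draw $z_3,z_4$ independently and uniformly from $Q^+\stackrel{\rm def}{=}Q+(\gamma D/2)\mathcal B$, and let $q_3,q_4$ be their nearest points in $Q$. Put
$$x=\tfrac14(q_1+q_2+z_3+z_4).$$
Almost surely, the vector $\sum_{i=1}^4(x-q_i)=(z_3-q_3)+(z_4-q_4)$ has norm less than $\gamma D$. If $x$ lay in none of the shadows $\Sigma_{q_i}$, we would have $F(x)\ne0$ and
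$$
F(x)^\top\sum_{i=1}^4(x-q_i)\ge\gamma\|F(x)\|\big(\|x-q_1\|+\|x-q_2\|\big)\ge\gamma D\|F(x)\|,
$$
contradicting Cauchy–Schwarz. So $x$ lies in one of the four shadows almost surely.

Given either $z_3$ or $z_4$, the point $x$ is uniform on a set of volume $4^{-d}|Q^+|$. A union bound gives $|Q^+|\le4\cdot4^d(d+1)V$. Therefore
$$\mathrm{cost}(S)\le2\,\mathrm{vrad}(Q^+)\le8(4d+4)^{1/d}K\le64K.\qquad\square$$

**Proof of Corollary 3.4.** Normalize $K=1$. By Theorem 1.3 the $(\alpha,\beta)$-plausible points form a bounded set. Let $Q$ be its closed convex hull and $D$ its diameter, which we may assume is positive. Steiner's formula [18] reads
$$|Q+s\mathcal B|=|\mathcal B|\sum_{k=0}^d\binom dk w_ks^{d-k},$$
where $0\le w_k\le D^k$ because $Q$ lies in a ball of radius $D$. Theorem 1.3 gives the second bound $w_k\le64^d(\sqrt\kappa/D)^{d-k}$. Taking the geometric mean of the two bounds with weights $(d-k)/d$ and $k/d$,
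$$w_k\le64^k\kappa^{k(d-k)/(2d)}\le64^k\kappa^\nu .$$
A maximal $1$-separated subset of $Q$ thus has size at most
$$\frac{|Q+\frac12\mathcal B|}{|\frac12\mathcal B|}=\sum_k\binom dk2^kw_k\le129^d\kappa^\nu,$$
and the unit balls around its points cover $Q$.

For the lower bound, let $k=\lfloor d/2\rfloor$ and let $Q$ be a $k$-dimensional ball of radius $D=\kappa^{(d-k)/(2d)}/16$ centered at $0$. The set $Q+(10D/\sqrt\kappa)\mathcal B$ lies in an ellipsoid with $k$ semiaxes $11\sqrt2D$ and $d-k$ semiaxes $10\sqrt2D/\sqrt\kappa$. This ellipsoid has volume radius less than $1$. By Lemma 3.2, some oracle makes all of $Q$ $(\alpha,\beta)$-plausible. Covering $Q$ takes at least $D^k\ge16^{-d}\kappa^\nu$ unit balls. $\square$

## C Missing proofs from Section 4

We first bound the corruption needed to move the minimizer to a typical one of the random points.

**Lemma C.1.** *Suppose $n=dM\le2^{d/2}$ and $d\ge1/\eta$. Apply Lemma 3.3 with $t=t(n)$ and $Q=\mathrm{conv}\{p_1,\dots,p_M\}$, and let $E_i\stackrel{\rm def}{=}\{x:f_{p_i}(x)\ne\hat f_Q(x)\}$. With probability at least $4/5$,*
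$$\mathrm{vrad}(E_I)\le\big(O(d^4)\big)^{1/d}\,\frac{(1+3\eta)(1+3\eta/t)}{\rho(n)} .$$

*Proof.* Condition on the event of Fact 2.5 with $\zeta=1/10$. Since $M\le2^{d/2}$, we have $\Delta=O(d^2)$. By (1), it follows that $\Delta/M=O(d^3)(1-t^2)^{d/2}$.

We count how many of the sets $E_i$ contain a given point $x$. Let $r=\min\{\|x\|,t\}$ and $s=\max\{0,r-2\eta\}$. Suppose $s>0$ and $x\in E_i$. Then (2) shows that $y=y(x)$ is nonzero and that $p_i$ lies in the halfspace $\{p:y^\top p\ge s\|y\|\}$. This halfspace does not depend on $i$. Hence
$$
\begin{aligned}
\frac1M\,\#\{i:x\in E_i\}&\le2(1-s^2)^{d/2}+\Delta/M&&\text{(Facts 2.4 and 2.5)}\\
&\le O(d^3)\,(1-s^2)^{d/2}&&(s\le t)\\
&\le O(d^3)\,(1+3\eta)^d(1-r^2)^{d/2}&&(s^2\ge r^2-4\eta r,\ \ r\le1/\sqrt2).
\end{aligned}\tag{5}
$$
The same bounds hold when $s=0$, since the first is then trivial.

By (2), every $E_i$ lies in $Q+2\eta\mathcal B$. Fact 2.4 gives
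$$\mathbb E\max_i\theta^\top p_i\le t+M(1-t^2)^{d/2}=t+1/d .$$
So $\mathrm{vrad}(Q+2\eta\mathcal B)\le t+3\eta$ by Fact 2.3.

We now integrate $(1-r^2)^{d/2}$ over $Q+2\eta\mathcal B$. The points with $\|x\|>t$ contribute at most
$$(1-t^2)^{d/2}(t+3\eta)^d|\mathcal B|=(1+3\eta/t)^d\rho(n)^{-d}|\mathcal B| .$$
Since $r\sqrt{1-r^2}$ is increasing on $[0,t]$, the remaining points contribute at most
$$d\,|\mathcal B|\int_0^tr^{d-1}(1-r^2)^{d/2}\,\mathrm dr\le d\,t\,\rho(n)^{-(d-1)}|\mathcal B|\le2d\,\rho(n)^{-d}|\mathcal B| .$$
Combining these with (5),
$$\frac1M\sum_i|E_i|\le O(d^4)\,(1+3\eta)^d(1+3\eta/t)^d\rho(n)^{-d}|\mathcal B| .$$
By Markov's inequality, $|E_I|$ is at most ten times this bound with conditional probability at least $9/10$. As $(9/10)^2>4/5$, the lemma follows. $\square$

**Proof of Theorem 4.1.** For Part 1, use Lemma 3.2 with $D=1$. By Facts 2.3 and 2.4, the set $Q+(10/\sqrt\kappa)\mathcal B$ always has volume radius at most
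$$k=\min\{1,\sqrt{2\ln M/d}\}+10/\sqrt\kappa .$$
Since $k\ge K/R_0$, Lemma 4.2 applies.

For Part 2, it suffices to prove $r^*(N)\ge(1-O(\epsilon))\rho(n)K$ for $\epsilon\le1/10$. Let $t=t(n)$ and $\eta=\epsilon^2$. Take $C_\epsilon$ large, and in particular larger than $1/\eta$ and the ratio $\beta'/\alpha'$ from Lemma 3.3. Note that $R_0\ge\rho(n)K$. There are three cases.

1. *Suppose $t\le\epsilon$.* By (1),
$$\sqrt{2\ln M/d}\le\sqrt{-\ln(1-t^2)}\le\frac t{\sqrt{1-t^2}}\le\frac1{(1-\epsilon^2)\rho(n)} .$$
Also $10/\sqrt\kappa\le10/(\sqrt{C_\epsilon}\,\rho(n))$. The claim follows from Part 1.

2. *Suppose $t>\epsilon$ and $n\le2^{d/2}$.* Then $\eta/t\le\epsilon$. By Lemma C.1, we may apply Lemma 4.2 with $k=(1+O(\epsilon))/\rho(n)$.

3. *Suppose $n>2^{d/2}$*, so that $\rho(n)=2$. The proof of Theorem 1.1 gives one oracle for which all of $(2-\epsilon)K\mathcal B$ is $(\alpha,\beta)$-plausible. On this oracle, each point of that ball must lie in the output with probability at least $2/3$. By Fubini's theorem, $r^*(N)\ge(2/3)^{1/d}(2-\epsilon)K$. $\square$

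## D Missing proofs from Section 5

Let $X$ be uniform in a convex body $A$. For $\sigma\in(0,1)$, the *Ulam floating body* of $A$ is the convex set
$$U_\sigma(A)\stackrel{\rm def}{=}\big\{\mathbb E[X\phi(X)]/\sigma\ :\ \phi:A\to[0,1],\ \mathbb E\,\phi(X)=\sigma\big\}.$$

**Fact D.1** ([9]; see [10, Theorem 1.1]). $A_{[\sigma]}\subseteq U_\sigma(A)\subseteq A_{[\sigma/e]}$.

**Proof of Lemma 5.1.** Let $\sigma=1/(7dn)$, so that $\sigma/e\ge\xi$. By Fact D.1, it suffices to show that $|U_\sigma(A)|\ge t^d|A|$. Normalize $|A|=|\mathcal B|$.

We first show that Steiner symmetrization along a unit vector $v$ does not increase $|U_\sigma(A)|$. For $x\in A$, let $m(x)$ be the $v$-coordinate of the midpoint of the chord of $A$ through $x$ parallel to $v$. For $s\in[0,1]$, let $A^s$ be the image of $A$ under the volume-preserving map $x\mapsto x-2s\,m(x)v$. Then $A^1$ is a reflection of $A$, and $A^{1/2}$ is its Steiner symmetral.

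Transporting each $\phi$ along this map shows that $U_\sigma(A^s)=\{z_\phi+s\,c_\phi v\}_\phi$, where the points $z_\phi$ and the numbers $c_\phi$ do not depend on $s$. Fix a line parallel to $v$ that meets this set. The intersection is an interval of length
$$\sup\big\{v^\top(z_\phi-z_{\phi'})+s(c_\phi-c_{\phi'})\ :\ z_\phi,z_{\phi'}\text{ on the line}\big\},$$
which is convex in $s$. Integrating over lines, $|U_\sigma(A^s)|$ is convex in $s$. It takes equal values at $0$ and $1$, so $|U_\sigma(A^{1/2})|\le|U_\sigma(A)|$.

Next, the cap $\{x\in\mathcal B:x_1\ge t\}$ contains a cone of height $1-t$ and base radius $\sqrt{1-t^2}$. The volume of $\mathcal B$ is at most twice that of the $(d-1)$-dimensional unit ball. So every point of $t\mathcal B$ has depth in $\mathcal B$ at least
$$\frac{(1-t)(1-t^2)^{(d-1)/2}}{2d}\ge\frac{1-1/\sqrt2}{2dn}>\sigma .$$

Some sequence of Steiner symmetrizations of $A$ converges to $\mathcal B$ [18]. It therefore contains a body $A'$ whose symmetric difference with $\mathcal B$ is so small that $t\mathcal B\subseteq A'_{[\sigma]}$. By Fact D.1,
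$$|U_\sigma(A)|\ge|U_\sigma(A')|\ge|t\mathcal B|=t^d|A| .\qquad\square$$

**Proof of Theorem 5.2.** By (1), $W=20d(d+2)\rho(n)^dV/\delta$, which gives the bound on $\mathrm{vrad}(A)$.

Whatever the oracle answers, each cut passes through a point of depth at least $\xi$. It therefore leaves a convex body and multiplies the volume by at most $1-\xi$. Since $W\ge V$, there are at most $1+(d/\xi)\ln(R_0/K)$ iterations, each making $d+1$ queries. This gives the query bound.

Let $E$ be the corrupted set, and define
$$Y\stackrel{\rm def}{=}(x^*+K\mathcal B)\ \cup\ E\ \cup\ \bigcup_{i=1}^d(E-\tau e_i).$$
Then $|Y|\le(d+2)V$. If $y\notin Y$, all $d+1$ answers at Line 4 are correct, and $\beta$-smoothness gives $\|g-\nabla f(y)\|\le\sqrt d\,\beta\tau/2=\alpha K/2$. Hence
$$
\begin{aligned}
g^\top(y-x^*)&\ge\alpha\|y-x^*\|^2-\tfrac12\alpha K\|y-x^*\|&&\text{(Fact 2.1, Cauchy–Schwarz)}\\
&>0&&(\|y-x^*\|>K).
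\end{aligned}
$$
So $g\neq0$ and the cut keeps $x^*$.

It remains to bound the probability that some sampled point lies in $Y$. Let $A_1,\dots,A_J$ be the bodies for which Line 3 is executed. By Lemma 5.1, given the past, the $j$-th point lies in $Y$ with probability at most $(d+2)V/(t^d|A_j|)$. On every run, $|A_j|\ge(1-\xi)^{-(J-j)}W$. The failure probability is therefore at most
$$\mathbb E\sum_{j=1}^J\frac{(d+2)V}{t^d|A_j|}\le\frac{(d+2)V}{t^d\,\xi\,W}=\delta .\qquad\square$$

**Proof of Claim 5.3.** We use the following known result. Given a separation oracle for a convex body in $R_0\mathcal B$ of volume at least $V$, one can sample from it to total variation error $\zeta$, and estimate its volume within a factor $2$ with failure probability $\zeta$, in time $\mathrm{poly}(d,\log(R_0/K),\log(1/\zeta))$ [7, 14]. It thus suffices to replace $A_{[\xi]}$ by a body with an efficient separation oracle.

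Draw $X_1,\dots,X_m$ uniformly from $A$, let $k=\lfloor\xi m/4\rfloor$, and define
$$Z\stackrel{\rm def}{=}\Big\{\sum_iw_iX_i:\ 0\le w_i\le1/k,\ \sum_iw_i=1\Big\}.$$
Separation over $Z$ is a linear program. With $\Delta\ge1$ as in Fact 2.5, choose $m=\mathrm{poly}(d,1/\xi,\log(1/\zeta))$ so that $k\ge2\Delta(1+d\ln(md/\zeta))$. We show that with probability at least $1-2\zeta$,
$$A_{[\xi]}\subseteq Z\subseteq A_{[\xi/240]}.\tag{6}$$

On the event of Fact 2.5, every closed halfspace containing a point of $A_{[\xi]}$ contains at least $(\xi m-\Delta)/2\ge k$ samples. It therefore meets $Z$. By the separation theorem, this proves the first inclusion.

For the second, let $c$ be the centroid of $A$ and $s=\zeta/(md)$. With probability at least $1-\zeta$, every sample has the form $(1-s)x+sc$ with $x\in A$. Such a point is the centroid of $(1-s)x+sA\subseteq A$. Every halfspace containing the centroid of a convex body contains a $1/e$ fraction of it [8], so every sample has depth at least $s^d/e$.

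Fix a direction $v$. Let $G(x)\stackrel{\rm def}{=}\Pr[v^\top X\ge v^\top x]$ for $X$ uniform in $A$, which is a log-concave function of $x$. Order the samples by decreasing $v^\top X_i$. For $i\ge2\Delta$, Fact 2.5 gives $G(X_i)\ge i/(4m)$. Hence, for every $y\in Z$,
$$
\begin{aligned}
\ln\frac1{G(y)}&\le\frac1k\sum_{i=1}^k\ln\frac1{G(X_i)}&&\text{(Jensen, }w_i\le1/k)\\
&\le\frac1k\sum_{i=1}^k\ln\frac{4m}i+\frac{2\Delta(1+d\ln(1/s))}k\\
&\le\ln\frac{4em}k+1&&\text{(choice of }m).
\end{aligned}
$$
Since $k\ge\xi m/8$, we get $G(y)\ge\xi/(32e^2)\ge\xi/240$. This proves (6).

The variant samples $y$ from $Z$ and uses $\xi/240$ in place of $\xi$ in the definition of $W$. It stops once the estimated volume is at most $2W$, or after $T=O(d^2n\log(R_0/K))$ iterations. When (6) holds and the estimates are correct, it continues only if $|A|>W$, it returns a body of volume at most $4W$, and all the bodies $A$ and $Z$ have volume at least $V$. The proof of Theorem 5.2 then applies with $\xi/240$ in place of $\xi$.

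Finally, take $\zeta=\delta/(10T)$ and draw each sample to total variation error $\zeta/m$. The additional failure probability is then at most $\delta$. $\square$
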